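\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{The Price of Keeping the Hessian Sample Fixed in\\ Matrix-Free Subsampled Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subsampled Newton method can solve its linear systems by the conjugate gradient method, which keeps one Hessian sample (a set of indices) throughout the solve, or by a stochastic gradient iteration, which changes the sample at every step. Berahas, Bollapragada and Nocedal found the first choice better in experiments and bounded its work. We determine its worst-case price. For an average of $n$ strongly convex quadratics with component condition number $\kappa\ge n$, in polynomially large dimension $d$, every randomized matrix-free method that uses at most $q$ samples per exact gradient needs
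\[
\Omega\big(q^{-2}\,n^{1/(2-2^{-q})}\sqrt{\kappa}\,\log(1/\epsilon)\big)
\]
component evaluations. A nested Chebyshev iteration attains this bound up to a factor $2^{O(q)}\sqrt{\log d}$. Thus one sample gives $n^{2/3}\sqrt\kappa$, and about $\log_2\log n$ samples are necessary and sufficient to come within logarithmic factors of the unrestricted optimum $\sqrt{n\kappa}$. For one sample we also find, up to logarithms, how the work depends on the variance of the Hessians. The hard problems have component Hessians of high rank and are not generalized linear models.
\end{abstract}

\section{Introduction}

This paper concerns the cost of solving
\begin{equation}\label{problem}
\min_{w\in\R^d}F(w)=\frac1n\sum_{i=1}^nF_i(w)
\end{equation}
with exact gradients and products with subsampled Hessians. The eigenvalues of each $\nabla^2F_i$ lie in $[\mu,L]$, we write $\kappa=L/\mu$, and $\sigma^2$ bounds the variance of the component Hessians. Work is counted in component gradients and component Hessian-vector products.

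Berahas, Bollapragada and Nocedal \cite{source} compare two inner solvers for this setting, with the same budget of work between gradients. The conjugate gradient (CG) method spends the budget on repeated products with a single subsampled Hessian. The stochastic gradient iteration (SGI) draws a new component at every step. They remark that this freedom looks like an advantage for SGI, yet CG is the clear winner in their tests. They also prove that, near the solution, the subsampled Newton-CG method (SSN-CG) reaches accuracy $\epsilon$ with work
\begin{equation}\label{their}
O\big((n+\bar r\,\sigma^2/\mu^2)\log(1/\epsilon)\big),
\end{equation}
where $\bar r$ is the largest number of CG steps in an iteration \cite[Corollary 5.2]{source}. If CG is stopped according to the Chebyshev bound, as in \cite{bbn}, one can take $\bar r=O(\sqrt\kappa\log\kappa)$ for every spectrum.

We ask how far \eqref{their} can be improved in the worst case while the sample stays fixed during the inner solve, and how much each additional sample is worth. To this end we allow a method $q$ different samples between two exact gradients. Everything else is free, including the choice of the samples, the inner solver and the outer iteration. For fixed $q$, for $\kappa\ge n$ and $\sigma\ge Ln^{-1/4}$, the optimal work on quadratic problems of large polynomial dimension is, up to logarithmic factors,
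\begin{equation}\label{law}
n^{\beta_q}\sqrt\kappa\,\log(1/\epsilon),\qquad \beta_q=\frac1{2-2^{-q}}=\frac23,\ \frac47,\ \frac8{15},\ \ldots
\end{equation}
For $q=1$ and any $\sigma\ge L/n^2$, the factor $n+\sqrt\kappa\,\sigma^2/\mu^2$ that results from \eqref{their} can be lowered, again up to logarithms, to
\[
n+\min\Big\{n^{2/3}\sqrt\kappa,\ \ n^{4/5}\big(\sqrt\kappa\,\sigma^2/\mu^2\big)^{1/5}\Big\},
\]
and the second term cannot be lowered further. One consequence is that the worst-case ranking of the two solvers can be the reverse of the observed one. On quadratics with $\kappa=n$, SGI needs $O(n\log n)$ work per digit of accuracy, whereas every one-sample method needs $\Omega(n^{7/6})$.

Hessian subsampling with CG was studied by Byrd et al.\ \cite{byrd}, and convergence rates are given in \cite{bbn,rm}. Stochastic inner solvers appear in \cite{abh,svrn}. Ye and Zhang \cite{yz} combine a regularized subsampled Hessian with momentum. The known lower bounds for \eqref{problem} are of order $n+\sqrt{n\kappa}\log(1/\epsilon)$; see \cite{ab,lz,ws} for first order methods and Arjevani and Shamir \cite{as} for second order methods. This order is attained by accelerated variance reduction \cite{az} when $\kappa\ge n$, so those bounds do not distinguish a fixed sample from a changing one. The bound \eqref{law} exceeds them by a power of $n$ for every fixed $q$.

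Our hard problem is a discretization of $-u''+u=0$ on a mesh with $q+1$ element lengths. Longer elements are stored in fewer components, so each length is handled cheaply only by samples in its own range of sizes. With $q$ samples, one range is always missed. Two other parts of the proof have precedents. From \cite{as} we take the random assignment of the links of a chain to components, and the use of a direct sum of such chains against adaptive sampling. To cover arbitrary randomized methods we reveal a random rotation step by step. This is the principle of the block Krylov reduction of Chewi et al.\ \cite{chewi}; see \cite{dem,shamir} for sharp bounds for a single matrix. The exponents $\beta_q$ also occur, through the same recursion, in batched bandit problems \cite{prcs}.

Section~\ref{sec:model} defines the class of methods, and Section~\ref{sec:impl} describes the algorithms used for the upper bounds. The lower bound, the upper bounds and their consequences are proved in Section~\ref{sec:analysis}. Section~\ref{sec:final} discusses the scope of the results.

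\section{Methods with Several Hessian Samples}\label{sec:model}

\subsection*{The Computational Model}
A \emph{query} consists of a nonempty set $T\subseteq\{1,\dots,n\}$, called the \emph{sample}, and two vectors $w,v\in\R^d$. It costs $|T|$ units of work and returns
\[
F_i(w),\qquad \nabla F_i(w),\qquad \nabla^2F_i(w)v\qquad\text{for every } i\in T.
\]
The query is \emph{full} if $|T|=n$, and \emph{sampled} otherwise. An \emph{iteration} is a full query together with the sampled queries that come before the next full query.

A \emph{$q$-sample method}, $q\ge1$, begins with a full query, and the sampled queries of each iteration use at most $q$ different sets. These sets may be used any number of times and in any order, and they may change from one iteration to the next. The queries and the output $\hat w$ are arbitrary measurable functions of a random seed and of all earlier answers. The method knows $n,d,\mu,L$ and $\sigma$, and has no other access to the problem.

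\subsection*{Notation and Nomenclature}
We write $\|p\|_H^2=p^THp$, denote the minimizer by $w^*$, and assume $\kappa\ge2$ and $\sigma>0$. Logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants. For a quadratic problem with Hessian $H$ we start from $w_0=0$ and call $\hat w$ \emph{$\epsilon$-accurate} if $\|\hat w-w^*\|_H\le\epsilon\|w^*\|_H$.

A \emph{schedule} is a sequence of real numbers
\[
1=t_0\le t_1\le\dots\le t_q\le t_{q+1}=n .
\]
With it we associate the nonincreasing sequence
\begin{equation}\label{K}
K_0=\kappa,\qquad K_j=\min\Big\{\frac{\kappa}{t_j},\ \frac{\sigma}{\mu\sqrt{t_j}}\Big\},\quad j=1,\dots,q .
\end{equation}

\subsection*{Discussion}
SSN-CG is a one-sample method. It remains one if we add a line search, momentum, regularization, importance sampling or adaptive sample sizes, or if we precondition CG with vectors saved from earlier iterations. Preconditioning by a second, smaller sample gives $q=2$. For SGI, $q$ is the length of the inner cycle.

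One may think of $K_j$ as the condition number left after preconditioning with a sample of size $t_j$. Removing it takes about $\sqrt{K_j}$ products with the next larger sample, at a cost of $t_{j+1}\sqrt{K_j}$. Our lower bound is the smallest of these $q+1$ costs, and our upper bounds are essentially the largest. A schedule that equalizes the costs makes the bounds meet.

\section{Implementations of the Algorithms}\label{sec:impl}

Fix $w$, and let $H_i=\nabla^2F_i(w)$, $H=\nabla^2F(w)$ and $g=\nabla F(w)$. We describe three ways to approximate the Newton step $p^*=-H^{-1}g$. Indices are drawn uniformly with replacement, and $\epsilon,\delta\in(0,1/2]$ are the target accuracy and failure probability.

We use the following standard fact. Let $G$ and $P$ be positive definite, and let the eigenvalues of $PG$ lie in $[a,b]$. Put $r=\lceil\sqrt{b/a}\,\rceil$, and let $1-x\pi(x)$ be the Chebyshev polynomial of degree $r$ for $[a,b]$, normalized to equal $1$ at $x=0$. Its modulus on $[a,b]$ is at most $2\exp(-2)<1/2$. Hence the symmetric matrix $\mathrm{Cheb}(G,P,a,b)=\pi(PG)P$ satisfies
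\begin{equation}\label{cheb}
\tfrac12G^{-1}\preceq\mathrm{Cheb}(G,P,a,b)\preceq\tfrac32G^{-1}.
\end{equation}
Applying it to a vector takes at most $r$ products with $G$ and $r$ with $P$.

\subsection{A Nested Chebyshev Iteration}\label{sec:nested}
This method applies recursive preconditioning, as in \cite{st,dmy}, to regularized subsampled Hessians, as in \cite{disco}. Given a schedule, set
\[
\Lambda=\log\frac{2qd}{\delta},\qquad \rho_j=\frac{10\Lambda L}{t_j}\ \ (0\le j\le q),\qquad\rho_{q+1}=0,\qquad\theta_j=\frac{\mu+\rho_{j+1}}{\mu+\rho_j}.
\]
For $1\le j\le q$, let $A_j$ be the average of $\lceil t_j\rceil$ random component Hessians, and let $G_j=A_j+\rho_jI$. Let $G_0=\rho_0I$ and $G_{q+1}=H$. Define
\[
Z_0=G_0^{-1},\qquad Z_{j+1}=\mathrm{Cheb}(G_{j+1},Z_j,\theta_j/6,9/2),\quad j=0,\dots,q .
\]
Starting from $p=0$, perform $\lceil\log_2(1/\epsilon)\rceil$ updates $p\leftarrow p-Z_{q+1}(Hp+g)$. Products with $H$ are full queries, so this is a $q$-sample method.

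\subsection{An Accelerated Iteration with One Sample}\label{sec:acc}
For $q=1$ we can also exploit a small variance, by drawing a new sample after each full query. The iteration and its analysis follow accelerated coordinate descent and sketch-and-project methods \cite{nes,ghrs}. Given $t_1$, set
\[
\rho=\mu K_1,\qquad\alpha=\frac1{12\sqrt{1+K_1}},\qquad k_{\max}=\Big\lceil\frac1\alpha\log\frac4{\delta\epsilon^2}\Big\rceil,\qquad\Lambda'=\log\frac{2dk_{\max}}{\delta}.
\]
Start from $p=v=0$ and repeat the following step $k_{\max}$ times. Let $A$ be the average of $\lceil10\Lambda't_1\rceil$ new random component Hessians, let $Q=\frac13\mathrm{Cheb}(A+\rho I,I,\mu+\rho,L+\rho)$, and compute
\begin{equation}\label{acc}
y=\frac{p+\alpha v}{1+\alpha},\quad s=Hy+g,\quad p^+=y-Qs,\quad v^+=(1-\alpha)v+\alpha y-\sqrt{1+K_1}\,Qs .
\end{equation}
The output is the last $p$.

\subsection{The Stochastic Gradient Iteration}
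For comparison we recall SGI from \cite[Section 3.2]{source}. It starts from $p^0=-g$ and performs $m_{\rm SGI}$ steps
\begin{equation}\label{sgi}
p^{k+1}=(I-\bar\alpha H_i)p^k-\bar\alpha g,
\end{equation}
each with a new random index $i$.

\section{Analysis}\label{sec:analysis}

\subsection*{Assumptions}
We use the first three assumptions of \cite{source}. The fourth, a moment condition on the iterates, is not needed.
\begin{enumerate}
\item[A.1] \textbf{(Eigenvalues)} Each $F_i$ is $C^2$, and $\mu I\preceq\nabla^2F_i(w)\preceq LI$ for all $w$.
\item[A.2] \textbf{(Lipschitz Hessian)} $\|\nabla^2F(w)-\nabla^2F(z)\|\le M\|w-z\|$ for all $w,z$.
\item[A.3] \textbf{(Variance)} $\big\|\frac1n\sum_i(\nabla^2F_i(w)-\nabla^2F(w))^2\big\|\le\sigma^2$ for all $w$.
\end{enumerate}

Our main result is the following lower bound. Its problems are quadratic, so they satisfy A.2 for every $M$. Their linear terms can be scaled at will, so the bound applies arbitrarily close to the solution.

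\begin{thm}\label{main}
Fix $q\ge1$, a schedule and an integer $W\ge n$, and let
\[
B=\min_{0\le j\le q}t_{j+1}\sqrt{K_j}.
\]
There is a dimension $d=O(W^5\log^2(2n))$ with the following property. For every $q$-sample method whose work never exceeds $W$, there are quadratics $F_1,\dots,F_n$ on $\R^d$ satisfying A.1--A.3 such that, with probability at least $9/10$,
\begin{equation}\label{mainbound}
\|\hat w-w^*\|\ \ge\ \frac13\exp\Big(-\frac{256\,q(q+1)\,W}{B}\Big)\,\|w^*\|,
\end{equation}
both in the Euclidean norm and in the norm $\|\cdot\|_H$, where $H=\nabla^2F$.
\end{thm}

\begin{proof}
We construct one chain, bound its progress under a fixed sequence of samples, and then remove the restrictions on the samples and on the query vectors.

\medskip\noindent\emph{Step 1: the chain.}
For $j=0,\dots,q$ let
\[
h_j=4/\sqrt{K_j},\qquad N_j=\lceil h_q/h_j\rceil,\qquad \bar N=N_0+\dots+N_q .
\]
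The definition of $B$ gives
\begin{equation}\label{hB}
h_j\le4t_{j+1}/B .
\end{equation}
The chain has nodes $0,\dots,W$ and elements $1,\dots,W$, where element $k$ joins nodes $k-1$ and $k$. Give the elements \emph{levels} in $\{0,\dots,q\}$ periodically, with period $\bar N$ and with $N_j$ elements of level $j$ in a period. An element $k$ of level $j$ has length $\ell_k=h_j$. Since $h_j\le h_q$, any $\bar N$ consecutive elements have total length at most $2(q+1)h_q$. Node $k$ has position $x_k=\ell_1+\dots+\ell_k$, with $x_0=0$.

For $u\in\R^{W+1}$ define
\begin{equation}\label{energy}
\mathcal E(u)=u_W^2+\sum_{k=1}^W\mathcal E_k(u),\qquad
\mathcal E_k(u)=\frac{(u_{k-1}-u_k)^2}{\sinh\ell_k}+\tanh\frac{\ell_k}2\,\big(u_{k-1}^2+u_k^2\big).
\end{equation}
Let $u^*_k=\exp(-x_k)$. From $\tanh(\ell/2)=(\cosh\ell-1)/\sinh\ell$ we obtain
\[
\frac12\frac{\partial\mathcal E_k}{\partial u_{k-1}}(u^*)=u^*_{k-1},\qquad
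\frac12\frac{\partial\mathcal E_k}{\partial u_k}(u^*)=-u^*_k,\qquad
\mathcal E_k(u^*)=(u^*_{k-1})^2-(u^*_k)^2 .
\]
Therefore $\frac12\nabla\mathcal E(u^*)=e_0$ and $\mathcal E(u^*)=1$, where $e_0,\dots,e_W$ are the coordinate vectors.

Let $m_k$ be the sum of $\tanh(\ell/2)$ over the elements adjacent to node $k$, plus $1$ if $k=W$. In the variables $y_k=\sqrt{m_k}\,u_k$ we have $\mu\,\mathcal E(u)=y^THy$, where
\[
H=\mu I+\mu\sum_{k=1}^Wz_kz_k^T,\qquad
z_k=\frac1{\sqrt{\sinh\ell_k}}\Big(\frac{e_{k-1}}{\sqrt{m_{k-1}}}-\frac{e_k}{\sqrt{m_k}}\Big).
\]
Let $y^*$ correspond to $u^*$. Then $b=Hy^*$ is a multiple of $e_0$. For an element of level $j$,
\begin{equation}\label{znorm}
\|z_k\|^2\le\frac2{\sinh h_j\,\tanh(h_j/2)}=\frac2{\cosh h_j-1}\le\frac4{h_j^2}=\frac{K_j}4 .
\end{equation}

Let $\mathcal C_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. We claim that for $k\le W$ and $y\in\mathcal C_k$,
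\begin{equation}\label{tail}
\|y-y^*\|^2\ge\tfrac12\exp(-2x_k)\,\|y^*\|^2\quad\text{in both norms.}
\end{equation}
Indeed, $y^*-y$ agrees with $y^*$ on nodes $k,\dots,W$. Keeping in \eqref{energy} only $u_W^2$ and the elements beyond $k$ gives $\|y-y^*\|_H^2\ge\mu(u_k^*)^2$, while $\|y^*\|_H^2=\mu$. The squared Euclidean norm is \eqref{energy} without the difference terms. At $u^*$, element $k$ contributes to it $\mathcal E_k(u^*)$ times $\tanh(\ell_k/2)/\tanh\ell_k$, a factor in $[\frac12,1]$. Hence $\|y-y^*\|^2\ge\frac12(u_k^*)^2$ and $\|y^*\|^2\le1$.

We now distribute the elements among the components. For each element $k$, of level $j$, choose a set $S_k\subseteq\{1,\dots,n\}$ of size $\lceil n/t_j\rceil$. In particular, elements of level $0$ belong to all components. Let $a_{ik}=n/|S_k|$ if $i\in S_k$ and $a_{ik}=0$ otherwise, and set
\[
H_i=\mu I+\mu\sum_ka_{ik}z_kz_k^T .
\]
The average of these matrices is $H$. Vectors $z_k$ whose indices have the same parity are orthogonal, and $a_{ik}\le t_j$. So \eqref{znorm} and \eqref{K} give
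\[
\mu I\preceq H_i\preceq\mu\Big(1+2\max_j\frac{t_jK_j}4\Big)I\preceq(\mu+L/2)I\preceq LI .
\]
The average over $i$ of $(a_{ik}-1)^2$ is zero at level $0$ and at most $t_j$ at level $j$. Split $H_i-H$ into its sums over odd and even $k$, and use $(X+Y)^2\preceq2X^2+2Y^2$. This yields
\[
\Big\|\frac1n\sum_i(H_i-H)^2\Big\|\le4\mu^2\max_{j\ge1}t_j(K_j/4)^2\le\sigma^2 .
\]
Thus A.1 and A.3 hold for every choice of the sets $S_k$.

\medskip\noindent\emph{Step 2: progress under a fixed sequence of samples.}
Call a sequence of sets $T_1,T_2,\dots$ \emph{admissible} if its total size is at most $W$ and it obeys the rules for a $q$-sample method. Define the \emph{front} by $\phi_0=0$, $\phi_1=1$ and, for $s\ge2$,
\[
\phi_s=\begin{cases}\phi_{s-1}+1&\text{if }T_s\cap S_{\phi_{s-1}}\ne\emptyset,\\ \phi_{s-1}&\text{otherwise.}\end{cases}
\]
Then $\phi_s\le s\le W$. Each $H_i$ is tridiagonal and couples nodes $k-1$ and $k$ only if $i\in S_k$. Therefore, for $s\ge1$,
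\begin{equation}\label{front}
b\in\mathcal C_{\phi_s}\qquad\text{and}\qquad H_i\,\mathcal C_{\phi_{s-1}}\subseteq\mathcal C_{\phi_s}\quad\text{for all }i\in T_s .
\end{equation}
Fix an admissible sequence, choose the sets $S_k$ independently and uniformly with the prescribed sizes, and let $\phi$ be the final front. We show that
\begin{equation}\label{progress}
\E\,x_\phi\le64\,q(q+1)\,W/B .
\end{equation}

Say that query $s$ \emph{reaches} element $k$ if $\phi_{s-1}<k=\phi_s$. This event depends only on $S_1,\dots,S_{k-1}$, and $x_\phi$ is the total length of the elements reached.

Consider one iteration, and let $\omega$ be the work of its sampled queries. Put $\tau_0=0$ and $\tau_j=t_j/(4q)$ for $1\le j\le q+1$. The $q+1$ intervals $[\tau_j,\tau_{j+1})$ are disjoint, and the sampled queries use at most $q$ sets. So there is a level $j$ such that none of these sets has its size in $[\tau_j,\tau_{j+1})$. Let $R$ be the union of those with size below $\tau_j$. If $j=0$, then $R$ is empty. Otherwise $|R|\le t_j/4$, and $|S_k|\le2n/t_j$ at level $j$. In either case, an element $k$ of level $j$ satisfies
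\[
\Prob(S_k\cap R\neq\emptyset)\le|R|\,|S_k|/n\le\tfrac12 .
\]

Let $U$ be the number of elements of level $j$ reached by the sampled queries of this iteration, and let $U'$ count those among them with $S_k\cap R=\emptyset$. Since reaching element $k$ is independent of $S_k$, we have $\E U'\ge\frac12\E U$. With at most one exception, the front moves past each element counted by $U'$ during the same iteration. The query that does so has a sample not contained in $R$, and so costs at least $\tau_{j+1}$. Different elements require different queries. Hence $U'\le1+\omega/\tau_{j+1}$, and
\[
\E U\le2+8q\,\omega/t_{j+1}.
\]

The elements reached by the sampled queries are consecutive, so there are fewer than $(\lfloor U/N_j\rfloor+1)\bar N$ of them. The full query reaches one more, just before them. The expected length of all elements reached in the iteration is therefore at most
\[
2(q+1)h_q\Big(1+\frac{\E U}{N_j}\Big)
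\le2(q+1)\Big(3h_q+\frac{8q\,\omega\,h_j}{t_{j+1}}\Big)
\le2(q+1)\,\frac{12n+32q\,\omega}{B}.
\]
Here we used $h_q/N_j\le h_j$, then \eqref{hB} and $t_{q+1}=n$. The iteration costs $n+\omega$, so summing over iterations proves \eqref{progress}.

\medskip\noindent\emph{Step 3: all sequences of samples at once.}
Let $\xi=256\,q(q+1)W/B$. By Markov's inequality, $x_\phi\le\xi$ with probability at least $3/4$. Take $J=\lceil9W\log(2n+1)\rceil$ chains with independent sets $S_k$. For a fixed admissible sequence, Hoeffding's inequality shows that at least half of the chains have $x_\phi\le\xi$, except with probability $\exp(-J/8)$.

An admissible sequence can be written as a word of length $W$, in which each letter is an index, an index marked as the last of its set, or a blank. So there are at most $(2n+1)^W<\exp(J/8)$ admissible sequences. We can therefore fix $J$ chains such that, for \emph{every} admissible sequence, at least half of them have $x_\phi\le\xi$.

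From now on $H_i$, $H$, $b$ and $y^*$ denote the direct sums over these chains, of dimension $D=J(W+1)$. Given an admissible sequence, let $\mathcal C^{(s)}$ be the direct sum of the spaces $\mathcal C_{\phi_s}$, and let $\mathcal C$ be the last of these sums. By \eqref{tail},
\begin{equation}\label{tail2}
\|y-y^*\|^2\ge\tfrac14\exp(-2\xi)\,\|y^*\|^2\quad\text{for all }y\in\mathcal C,\text{ in both norms.}
\end{equation}

\medskip\noindent\emph{Step 4: arbitrary query vectors.}
Let $D'=20(2W+1)D$ and $d=DD'$. Identify $\R^d$ with the $D\times D'$ matrices under the Frobenius inner product. Fix a unit vector $f\in\R^{D'}$, let $\Theta$ be a Haar distributed orthogonal map of $\R^d$, and set
\[
F_i(w)=\tilde F_i(\Theta w),\qquad\tilde F_i(Y)=\tfrac12\operatorname{tr}(Y^TH_iY)-b^TYf .
\]
These functions satisfy A.1--A.3, and $\Theta w^*=y^*f^T$.

We generate $\Theta$ while the method runs. At each moment $\Theta$ has been specified on a subspace $\mathcal K$, initially $\{0\}$, and given the past it is uniform among the orthogonal extensions. By invariance of Haar measure, the following two operations preserve this property.
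\begin{enumerate}
\item[(a)] To evaluate $\Theta w$ for $w\notin\mathcal K$, map the normalized component of $w$ in $\mathcal K^\perp$ to the normalized projection onto $(\Theta\mathcal K)^\perp$ of a new standard Gaussian matrix $\Gamma$. This adds $\Gamma$ to the span $\Theta\mathcal K$.
\item[(b)] To evaluate $\Theta^TY$ for $Y\notin\Theta\mathcal K$, give the normalized component of $Y$ in $(\Theta\mathcal K)^\perp$ a uniformly random unit preimage in $\mathcal K^\perp$. This adds $Y$ to the span $\Theta\mathcal K$.
\end{enumerate}
A query $(T,w,v)$ is answered by applying (a) to $w$ and $v$, and then (b) to $H_i(\Theta w)-bf^T$ and $H_i(\Theta v)$ for $i\in T$. The function values are determined by $\Theta w$. At the end we apply (a) to $\hat w$. Operation (a) is used at most $2W+1$ times, and its Gaussian matrices can be drawn in advance. Let $V\subseteq\R^{D'}$ be the span of all their rows.

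After $s$ queries,
\[
\Theta\mathcal K\subseteq\big\{yf^T+Y:\ y\in\mathcal C^{(s)},\ \text{all rows of }Y\text{ lie in }V\big\}.
\]
This follows by induction. Each $\Gamma$ has its rows in $V$, left multiplication by $H_i$ keeps rows in $V$, and \eqref{front} accounts for the terms $H_iyf^T$ and $bf^T$. In particular $\Theta\hat w=yf^T+Y$, where $y\in\mathcal C$ and the rows of $Y$ lie in $V$.

The space $V$ is uniformly distributed and has dimension $D'/20$. By Markov's inequality, with probability at least $9/10$ the projection of $f$ onto $V$ has squared norm at most $1/2$. In that event there is a unit vector $f'\perp V$ with $(f^Tf')^2\ge1/2$, and
\[
\big(\Theta(\hat w-w^*)\big)f'=(f^Tf')(y-y^*).
\]
Right multiplication by a unit vector increases neither norm, and $\|w^*\|=\|y^*\|$ in both. The sequence of samples used by the method is admissible, however it was chosen. So \eqref{tail2} gives $\|\hat w-w^*\|^2\ge\frac18\exp(-2\xi)\|w^*\|^2$, which implies \eqref{mainbound}. By Fubini's theorem, this holds with probability at least $9/10$ for some fixed $\Theta$.
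\end{proof}

We next bound the work of the first two algorithms of Section~\ref{sec:impl}.

\begin{thm}\label{upper}
Suppose that A.1 and A.3 hold, and fix a schedule. Each of the following methods returns a vector $p$ with $\|p-p^*\|_H\le\epsilon\|p^*\|_H$, with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] The $q$-sample method of Section~\ref{sec:nested}, whose work is at most
\[
C\,7^q\sqrt\Lambda\ \max_{0\le j\le q}\Big\{t_{j+1}\sqrt{1+\kappa/t_j}\Big\}\,\log(1/\epsilon).
\]
\item[(ii)] For $q=1$, the one-sample method of Section~\ref{sec:acc}, whose work is at most
\[
C\big(n\sqrt{1+K_1}+\Lambda't_1\sqrt\kappa\big)\log\big(1/(\delta\epsilon)\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
For $\rho>0$ and a random index $i$, let $H_\rho=H+\rho I$ and $X=H_\rho^{-1/2}(H-H_i)H_\rho^{-1/2}$. Then
\begin{equation}\label{X}
\E X=0,\qquad X\preceq I,\qquad\|X\|\le L/\rho,\qquad\|\E X^2\|\le\min\{L/\rho,\ \sigma^2/\rho^2\}.
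\end{equation}
For the first variance bound, let $Y=H_\rho^{-1/2}H_iH_\rho^{-1/2}$ and note that $\E X^2\preceq\E Y^2\preceq(L/\rho)\E Y\preceq(L/\rho)I$. The second follows from A.3 and $H_\rho^{-1}\preceq I/\rho$.

We use the matrix Bernstein inequality \cite[Theorem 1.4]{tropp} in the following form. If $X$ is a centered symmetric $d\times d$ random matrix with $X\preceq\gamma I$ and $\|\E X^2\|\le\gamma$, then the average $\bar X$ of $m$ independent copies satisfies
\begin{equation}\label{bern}
\Prob\big(\lambda_{\max}(\bar X)\ge\tfrac12\big)\le d\exp\Big(-\frac{3m}{28\gamma}\Big)\le d\exp\Big(-\frac m{10\gamma}\Big).
\end{equation}

(i) Apply \eqref{bern} to $\pm X$ with $\rho=\rho_j$ and $\gamma=L/\rho_j$. With probability at least $1-\delta$,
\[
\tfrac12H_{\rho_j}\preceq G_j\preceq\tfrac32H_{\rho_j}\qquad\text{for }j=1,\dots,q.
\]
These inequalities always hold for $j=0$, and for $j=q+1$ with $H_{\rho_{q+1}}=H$. Since $\theta_jH_{\rho_j}\preceq H_{\rho_{j+1}}\preceq H_{\rho_j}$, we get $\frac13\theta_jG_j\preceq G_{j+1}\preceq3G_j$. Suppose that $\frac12G_j^{-1}\preceq Z_j\preceq\frac32G_j^{-1}$. Then the eigenvalues of $Z_jG_{j+1}$ lie in $[\theta_j/6,9/2]$, and \eqref{cheb} gives the same bounds for the index $j+1$. By induction they hold for $q+1$, so every update halves $\|p-p^*\|_H$.

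The degree used in $Z_{j+1}$ is $\lceil\sqrt{27/\theta_j}\,\rceil\le7/\sqrt{\theta_j}$. One application of $Z_{q+1}$ therefore makes at most
\[
\prod_{l=j}^q\frac7{\sqrt{\theta_l}}=7^{q+1-j}\sqrt{1+10\Lambda\kappa/t_j}
\]
products with $G_{j+1}$, each of cost at most $2t_{j+1}$. Summing over $j$ gives the bound.

(ii) For $\rho=\mu K_1$ the variance bound in \eqref{X} is at most $t_1$. Call a sample \emph{good} if $A+\rho I\succeq\frac12H_\rho$. By \eqref{bern} with $\gamma=t_1$, a sample fails to be good with probability at most $\delta/(2k_{\max})$. Condition on all samples being good. They remain independent and identically distributed, and now $\E[A+\rho I]\preceq2H_\rho$. By \eqref{cheb} and the operator convexity of the inverse,
\[
0\prec Q\preceq H_\rho^{-1},\qquad\bar Q:=\E Q\succeq\tfrac1{12}H_\rho^{-1}.
\]
Put $\nu=1/(12(1+K_1))$, so that $\alpha^2=\nu/12$ and $\alpha/\nu=\sqrt{1+K_1}$. Since $H_\rho\preceq(1+K_1)H$, we have
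\[
QHQ\preceq Q,\qquad Q\bar Q^{-1}Q\preceq12Q,\qquad\nu\bar Q^{-1}\preceq H .
\]

Let $\psi(p)=\frac12\|p-p^*\|_H^2$ and $\chi(v)=\frac\nu2\|v-p^*\|^2_{\bar Q^{-1}}$. Then $\chi\le\psi$, and $s=\nabla\psi(y)$ in \eqref{acc}. Taking expectations over one step gives
\begin{align*}
\E\,\psi(p^+)&\le\psi(y)-\tfrac12s^T\bar Qs,\\
\E\,\chi(v^+)&\le(1-\alpha)\chi(v)+\alpha\psi(y)-\alpha s^T\big((1-\alpha)v+\alpha y-p^*\big)+\tfrac12s^T\bar Qs .
\end{align*}
Because $\alpha(v-y)=y-p$,
\begin{align*}
\alpha s^T\big((1-\alpha)v+\alpha y-p^*\big)&=\alpha s^T(y-p^*)+(1-\alpha)s^T(y-p)\\
&\ge2\alpha\psi(y)+(1-\alpha)\big(\psi(y)-\psi(p)\big).
\end{align*}
Combining these inequalities, $\E[\psi(p^+)+\chi(v^+)]\le(1-\alpha)[\psi(p)+\chi(v)]$. After $k_{\max}$ steps, $\E\,\psi(p)\le\frac12\delta\epsilon^2\psi(0)$, and Markov's inequality gives the stated accuracy. Each step costs $n+O\big(\Lambda't_1\sqrt{\kappa/(1+K_1)}\big)$, which yields the work bound.
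\end{proof}

Theorem~\ref{upper} is not confined to quadratics. Under A.1--A.3, let $\|w-w^*\|\le\mu/(2M)$, and solve the Newton system with $\epsilon=1/(8\sqrt\kappa)$. The exact step satisfies $\|w+p^*-w^*\|\le\frac M{2\mu}\|w-w^*\|^2\le\frac14\|w-w^*\|$, and $\|p-p^*\|\le\frac18\|p^*\|\le\frac5{32}\|w-w^*\|$. So, with probability $1-\delta$, the step $p$ halves the distance to $w^*$. This is the local rate in \cite[Theorem 5.1]{source}.

We now combine the two theorems. Let $\mathcal W_q$ be the least work with which a $q$-sample method returns an $\epsilon$-accurate point, with probability at least $2/3$, on every sum of $n$ quadratics of dimension at most $d$ that satisfies A.1 and A.3.

\begin{cor}\label{tight}
Let $\epsilon\le1/4$ and $d\ge(n\kappa\log(1/\epsilon))^{C}$.
\begin{enumerate}
\item[(i)] If $\sigma\ge Ln^{-1/4}$, then for every $q\ge1$, with $\beta_q=1/(2-2^{-q})$,
\[
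\frac c{q^2}\,n^{\beta_q}\sqrt\kappa\ \le\ \frac{\mathcal W_q}{\log(1/\epsilon)}\ \le\ C\,7^q\sqrt{\log(qd)}\,\big(n+n^{\beta_q}\sqrt\kappa\big).
\]
\item[(ii)] If $\sigma\ge L/n^2$, then with $B_1=\min\{n^{2/3}\sqrt\kappa,\ n^{4/5}(\sqrt\kappa\,\sigma^2/\mu^2)^{1/5}\}$,
\[
c\,B_1\ \le\ \frac{\mathcal W_1}{\log(1/\epsilon)}\ \le\ C\,(n+B_1\log d).
\]
\end{enumerate}
\end{cor}

\begin{proof}
For any schedule, Theorem~\ref{main} rules out work below $B\log(1/(3\epsilon))/(256\,q(q+1))$. The dimension it needs is at most $d$, since $B\le n\sqrt\kappa$.

For (i), let $x=n^{\beta_q}$ and $t_j=x^{2-2^{1-j}}$. Then $t_0=1$, $t_{q+1}=n$ and $t_{j+1}=x\sqrt{t_j}$. For $j\ge1$ we have $t_j\ge\sqrt n$, so the hypothesis on $\sigma$ gives $K_j=\kappa/t_j$. Thus $t_{j+1}\sqrt{K_j}=x\sqrt\kappa$ for every $j$.

For (ii), let $t_1=\min\{n^{2/3},\,n^{4/5}(\sigma/L)^{2/5}\}$, which lies in $[1,n]$. Then $t_1\sqrt\kappa=n\sqrt{K_1}=B_1$.

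In both cases the upper bound follows from Theorem~\ref{upper} with the same schedule and $\delta=1/3$.
\end{proof}

Part (ii) shows that the product of sample size and CG steps in \eqref{their} is not an artifact of the analysis. Let $\sigma\ge\mu$ and $n\ge\sqrt\kappa$. Then a one-sample method can guarantee work $O(n\log(1/\epsilon))$ only if $B_1=O(n)$, that is, only if
\[
n=\Omega\big(\sqrt\kappa\,\min\{\sigma^2/\mu^2,\ \kappa\}\big).
\]

Part (i) tells us how many samples remove the penalty. Let $\kappa\ge n$, and note that $\beta_q-\frac12=1/(2^{q+2}-2)$. If $q\le(1-\eta)\log_2\log n$ for a fixed $\eta>0$, the work exceeds $\sqrt{n\kappa}\log(1/\epsilon)$ by a factor of at least $cq^{-2}\exp(\frac14\log^\eta n)$, which outgrows every power of $\log n$. For $q=\lceil\log_2\log n\rceil$, the factor is $O(\log^3n\,\sqrt{\log d})$.

It remains to compare with SGI. On quadratics, \eqref{sgi} is the inner loop of SVRG \cite{jz} with a different starting point, so the next result is of a familiar kind. We include the usual bias-variance argument in order to cover the iteration exactly as it is stated in \cite{source}.

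\begin{prop}\label{sgiprop}
Let the $F_i$ be quadratics that satisfy A.1. Take $\bar\alpha=1/(16L)$ and $m_{\rm SGI}=\lceil16\kappa\log(4\sqrt\kappa(1+L))\rceil$. Then the last iterate $p$ of \eqref{sgi} satisfies
\[
\E\|w+p-w^*\|_H^2\le\tfrac14\|w-w^*\|_H^2 .
\]
\end{prop}

\begin{proof}
Here $p^*=w^*-w$. Write $p^k-p^*=a^k+v^k$, where $a^0=(H-I)p^*$, $v^0=0$, and
\[
a^{k+1}=(I-\bar\alpha H_i)a^k,\qquad v^{k+1}=(I-\bar\alpha H_i)v^k+\bar\alpha(H-H_i)p^* .
\]
Since $\|I-\bar\alpha H_i\|\le1-1/(16\kappa)$, we have $\|a^k\|_H\le\frac14\|p^*\|_H$ for $k=m_{\rm SGI}$.

Extend the recursion for $v^k$ to all $k$. It expresses $v^k$ as a sum of $k$ uncorrelated centered terms, and the law of each term depends only on the number of steps since it was added. Hence $\E\|v^k\|_H^2$ is nondecreasing in $k$. Moreover, $\E v^k=0$ and $\E H_i^2\preceq LH$ give
\[
\E\|v^{k+1}\|^2\le\E\|v^k\|^2-\bar\alpha\big(\E\|v^k\|_H^2-\bar\alpha L\|p^*\|_H^2\big).
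\]
If the bracket were ever positive, $\E\|v^k\|^2$ would tend to $-\infty$. So $\E\|v^k\|_H^2\le\frac1{16}\|p^*\|_H^2$ for all $k$, and the triangle inequality completes the proof.
\end{proof}

With the normalization $L=1$, the subsampled Newton method with SGI and unit steps therefore solves quadratic problems with work $O((n+\kappa\log\kappa)\log(1/\epsilon))$. Take $\sigma=L$ and $\kappa=n^a$ with $\frac23<a<\frac43$. By Corollary~\ref{tight}, this work is smaller by a power of $n$ than the worst-case work of every one-sample method. For $\kappa=n$ the comparison is $n\log n$ against $n^{7/6}$, and SGI also beats every $q$-sample method with $q$ fixed.

\section{Final Remarks}\label{sec:final}

Keeping the Hessian sample fixed during the inner solve has a polynomial worst-case cost, and no matrix-free solver, sampling rule or outer acceleration removes it. A few additional samples remove most of it. In the setting of Corollary~\ref{tight}(i) with $\kappa\ge n$, the excess over $\sqrt{n\kappa}$ falls from $n^{1/6}$ to $n^{1/14}$ and then to $n^{1/30}$ as $q$ goes from one to three.

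These results do not contradict the experiments in \cite{source}. Those concern logistic regression, where each component Hessian has rank one apart from the regularizer and the spectrum is often favorable to CG. Our hard problems have components of high rank, and their dimension is much larger than $n$. We make no claim about generalized linear models, about Newton-Sketch, or about methods that read the entries of the Hessians. For $q\ge2$ and $\sigma<Ln^{-1/4}$, Theorem~\ref{main} still applies, but we have not shown that it is sharp throughout that range.

\begin{thebibliography}{99}\small
\bibitem{ab} A. Agarwal and L. Bottou. A lower bound for the optimization of finite sums. \emph{ICML}, 2015.
\bibitem{abh} N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{az} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
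\bibitem{as} Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. \emph{ICML}, 2017. arXiv:1611.04982.
\bibitem{source} A. S. Berahas, R. Bollapragada and J. Nocedal. An investigation of Newton-Sketch and subsampled Newton methods. \emph{Optim. Methods Softw.}, 35, 2020. arXiv:1705.06211.
\bibitem{bbn} R. Bollapragada, R. H. Byrd and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. \emph{IMA J. Numer. Anal.}, 39, 2019.
\bibitem{byrd} R. H. Byrd, G. M. Chin, W. Neveitt and J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. \emph{SIAM J. Optim.}, 21, 2011.
\bibitem{chewi} S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. \emph{J. ACM}, 71, 2024.
\bibitem{svrn} M. Derezi\'nski. Stochastic variance-reduced Newton: accelerating finite-sum minimization with large batches. arXiv:2206.02702, 2022.
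\bibitem{dem} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{dmy} M. Derezi\'nski, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. \emph{SODA}, 2025.
\bibitem{ghrs} R. M. Gower, F. Hanzely, P. Richt\'arik and S. U. Stich. Accelerated stochastic matrix inversion: general theory and speeding up BFGS rules for faster second-order optimization. \emph{NeurIPS}, 2018.
\bibitem{jz} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{lz} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171, 2018.
\bibitem{nes} Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{prcs} V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 44, 2016.
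\bibitem{rm} F. Roosta-Khorasani and M. W. Mahoney. Sub-sampled Newton methods. \emph{Math. Program.}, 174, 2019.
\bibitem{shamir} O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{st} D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{yz} H. Ye and Z. Zhang. Nesterov's acceleration for approximate Newton. arXiv:1710.08496, 2017.
\bibitem{disco} Y. Zhang and L. Xiao. DiSCO: distributed optimization for self-concordant empirical loss. \emph{ICML}, 2015.
\end{thebibliography}

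\end{document}
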